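# Generic Jordan Structure, Linking Criteria and Structural Output Controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural output controllability (SOC) can be decided by finding disjoint paths when the state matrix is generically diagonalizable. This paper asks which other generic Jordan structures allow such a linking test. We prove that the test is exact for all systems of a given Jordan type if and only if no block has size larger than two. In that case SOC is decided by one maximum flow. For an arbitrary structured system, the test overestimates the generic dimension of the controllable outputs by at most the total amount by which the block sizes exceed two, and every value of this bound is attained by some system. A single block of size three can already make the controllable target sets a non-gammoid, so that no auxiliary graph describes them by linkings. A single block of unbounded size carries the whole difficulty of the problem: general SOC reduces in polynomial time to single-input networks that are one edge away from generic diagonalizability. Finally, in discrete time, weights of period $q$ attain the linking bound for all systems of a given type if and only if no block has size larger than $2q$.

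**Keywords:** Output controllability, generic Jordan form, linking, gammoid, structured systems

## 1 Introduction

In a large network it is often enough to steer a few states, or a few linear combinations of states. When only the zero-nonzero pattern of the system is known, this requirement is expressed by structural output controllability (SOC). Murota and Poljak (1990) bounded the generic dimension of the controllable outputs by the size of a linking, that is, a family of disjoint paths, in a time-expanded graph. The bound is not tight in general (see also Czeizler et al., 2018), because each parameter recurs at every time step and different linkings can cancel. No deterministic polynomial-time test for SOC is known.

Exact criteria exist for special classes. These include directed trees (Gao et al., 2014) and undirected networks (Li et al., 2021); see also Montanari et al. (2023). The closest work to ours is Zhang, Fernando and Darouach (2024). They introduced generically diagonalizable systems and showed that, for these, SOC is decided by a linking through a single time step. Their test also applies whenever the uncontrollable part of the input-reachable subsystem is generically diagonalizable. Zhang et al. (2026) then studied how often a random network is generically diagonalizable.

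Diagonalizability means that every Jordan block has size one. It is therefore natural to ask how much of this hypothesis is needed. Which generic Jordan structures guarantee that linkings decide SOC? Does it help if there are only a few nontrivial blocks? To our knowledge these questions have not been considered. We answer them through four results.

- Firstly, a linking through two time steps decides SOC whenever all blocks have size at most two. For arbitrary systems with block sizes $\lambda_i$, its error is at most $\sum_i\max\{\lambda_i-2,0\}$ (Theorem 1). Random digraphs of mean degree $c\log n$, $1/2<c<1$, fall in the exact case with high probability, although they are not generically diagonalizable (Proposition 2).
- Secondly, size two is the exact threshold. Every Jordan type with a larger block occurs in a single-input network whose controllable target sets cannot be described by linkings in any digraph (Theorem 2).
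- Thirdly, having few blocks does not help. Verifying SOC for arbitrary systems reduces to the case of one input and one nontrivial Jordan block (Theorem 3).
- Lastly, the largest block determines how much time variation is needed to remove the cancellations. In discrete time, period $q$ suffices for all systems of a given type exactly when the largest block has size at most $2q$ (Theorem 4).

A similar role of the number two is known for generic partitioned matrices with $2\times2$ blocks, whose rank obeys a min-max formula (Iwata and Murota, 1995; Hirai and Iwamasa, 2022). Our Proposition 1 is in the same spirit, but has a direct proof. Han et al. (2026) found a complexity threshold between two and three for a different problem, namely dedicated input selection under a bound on the controllability index.

Sections 2 and 3 collect the background and state the question. Section 4 gives the two-step criterion, Section 5 treats larger blocks, and Section 6 treats periodic weights. Section 7 concludes.

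**Notations:** We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The submatrix of $M$ with rows $I$ and columns $J$ is $M(I,J)$, and a colon selects all rows or columns. The column space of $M$ is $\operatorname{im}M$.

## 2 Preliminaries

**Linkings and gammoids:** A *linking* of size $k$ from one vertex set to another in a digraph is a family of $k$ vertex-disjoint paths from the first set to the second. A matroid on a set $X$ is a *gammoid* if there are a digraph containing the vertices $X$ and a set of sources with the following property: $T\subseteq X$ is independent exactly when there is a linking of size $|T|$ from the sources to $T$.

Gammoids are closed under duality and minors, and $M(K_4)$ is not a gammoid (Ingleton and Piff, 1973; Oxley, 2011). Here $M(K_4)$ is the rank-three matroid of the six intersection points of four lines in general position in a projective plane.

**Structured systems:** Consider
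$$\dot x=Ax+Bu,\qquad y=Cx,$$
with $n$ states, $m$ inputs and $p$ outputs. The structured matrices $\bar A,\bar B,\bar C$ specify which entries are fixed zeros and which are independent real parameters. Assigning values to the parameters gives a *realization*. A property is *generic* if it holds outside a proper algebraic variety of the parameter space. The generic rank of a matrix that depends polynomially on the parameters is denoted by $\operatorname{grank}$. It equals the maximum rank and is attained in every nonempty open set.

The system digraph has state, input and output vertex sets $X,U,Y$. It has an edge $x_j\to x_i$ when $\bar A_{ij}\ne0$, an edge $u_j\to x_i$ when $\bar B_{ij}\neq0$, and an edge $x_j\to y_i$ when $\bar C_{ij}\neq0$. A state is *input-reachable* if a path leads to it from $U$. We put
$$Q(A,B)=[B,AB,\dots,A^{n-1}B],\qquad \mathcal R(A,B)=\operatorname{im}Q(A,B).$$

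**Lemma 1** (Hosoe and Matsumoto, 1979; see Lemma 3 of Zhang et al., 2024). *Generically, all nonzero eigenvalues of $A$ are simple. If all states are input-reachable, then generically all nonzero eigenvalues are controllable, that is, $\operatorname{im}A^n\subseteq\mathcal R(A,B)$.*

**Dynamic graphs:** The dynamic graph $\mathcal D_h$ consists of copies $X^0,\dots,X^h$ of $X$, copies $U^1,\dots,U^h$ of $U$, and the set $Y$. Superscripts count steps before the final time. For $k\in[h]$, it has the edges $x_j^k\to x_i^{k-1}$ with $\bar A_{ij}\ne0$ and $u_j^k\to x_i^{k-1}$ with $\bar B_{ij}\ne0$. It also has the edges $x_j^0\to y_i$ with $\bar C_{ij}\ne0$.

**Lemma 2** (Lindström, 1973). *Let $(A_k,B_k)$, $k\in[h]$, be realizations of $(\bar A,\bar B)$ with mutually independent parameters. Index the columns of*
$$C\,[B_1,\ A_1B_2,\ \dots,\ A_1\cdots A_{h-1}B_h,\ A_1\cdots A_h]$$
*by $U^1,\dots,U^h,X^h$ and its rows by $Y$. The generic rank of any submatrix equals the maximum size of a linking in $\mathcal D_h$ from its columns to its rows. The same holds without the factor $C$, with rows indexed by $X^0$.*

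**Lemma 3** (Poljak, 1989). *For every $h\ge1$, $\operatorname{grank}\bar A^h$ equals the maximum size of a linking from $X^h$ to $X^0$ in $\mathcal D_h$.*

## 3 SOC and the generic Jordan type

The generic dimension of the controllable outputs is
$$\rho=\operatorname{grank}\bar CQ(\bar A,\bar B),$$
and the triple $(\bar A,\bar B,\bar C)$ is SOC if $\rho=p$. A *target set* $T\subseteq X$ is *controllable* if the rows of $Q(A,B)$ indexed by $T$ are generically independent. This is SOC with one dedicated output for each state of $T$. The controllable target sets are the independent sets of a matroid on $X$, the *target matroid* $\mathcal M(\bar A,\bar B)$.

We use two linking numbers.

- The *linking bound* $\ell$ is the maximum size of a linking from $U^1\cup\dots\cup U^h$ to $Y$ in $\mathcal D_h$, taken over all $h$.
- The number $\sigma_h$ is the maximum size of a linking from $U^1\cup\dots\cup U^h\cup X^h$ to $Y$ in $\mathcal D_h$.

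For every $h$,
$$\rho\le\ell\le\sigma_h. \tag{1}$$
The first inequality is the bound of Murota and Poljak (1990), and follows from Lemma 2 by taking constant weights. The second follows by cutting off the part of each path that precedes $X^h$.

Let $(\bar A_r,\bar B_r,\bar C_r)$ be the *reduced triple*, obtained by deleting the states that are not input-reachable. This deletion changes neither $\rho$ nor $\ell$. The matrix $A_r$ is the restriction of $A$ to an invariant coordinate subspace.

**Definition 1** (Generic Jordan type). The *type* $\lambda(\bar A)=(\lambda_1\ge\lambda_2\ge\cdots)$ lists the sizes of the Jordan blocks of the eigenvalue zero in a generic realization of $\bar A$. If the list is empty, we set $\lambda_1=0$.

The type is well defined because it is determined by the generic ranks of the powers of $\bar A$. By Lemma 1 all other blocks have size one, so generic diagonalizability means $\lambda_1\le1$.

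Let $v(\bar A)$ be the largest number of states covered by disjoint cycles. It is the generic number of nonzero eigenvalues (Zhang et al., 2024, proof of Theorem 1). Hence
$$\operatorname{grank}\bar A^h=v(\bar A)+\sum_i(\lambda_i-h)_+ . \tag{2}$$

Our question is what $\lambda(\bar A)$ implies about the gap $\ell-\rho$ and about $\mathcal M(\bar A,\bar B)$.

## 4 A two-step criterion for SOC

We first show that using the same parameters twice causes no loss of rank. For use in Section 6, we allow a block of $q$ time steps to be repeated. Given realizations $(A_k,B_k)$, $k\in[q]$, with independent parameters, put
$$P=A_1\cdots A_q,\qquad G=[B_1,\ A_1B_2,\ \dots,\ A_1\cdots A_{q-1}B_q]. \tag{3}$$

**Proposition 1.** *For every structured triple and every $q\ge1$,*
$$\operatorname{grank}C[G,\ PG,\ P^2]=\sigma_{2q}.$$
*In particular, $\operatorname{grank}\bar C[\bar B,\bar A\bar B,\bar A^2]=\sigma_2$.*

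**Proof:** The matrix is a specialization of the one in Lemma 2 with $h=2q$, so its rank is at most $\sigma_{2q}$.

For the converse, fix a linking of size $\sigma_{2q}$ and write $F=[G,P]$. Let $T$ and $S$ be the sets of states that the linking visits in $X^0$ and $X^q$, respectively. Let $J$ be the set of its initial vertices in $U^1\cup\dots\cup U^q$. Let $J'$ be the set of its other initial vertices, with superscripts lowered by $q$. Then $J$ indexes columns of $G$, $J'$ indexes columns of $F$, and
$$|T|=|J|+|J'|=\sigma_{2q},\qquad |S|=|J'|.$$

The matrix $H=[G(:,J),\ PF(:,J')]$ consists of columns of $[G,PG,P^2]$. By the Cauchy–Binet formula,
$$\det H(T,:)=\sum_{S'\subseteq X,\ |S'|=|S|}\det[G(T,J),\,P(T,S')]\ \det F(S',J'). \tag{4}$$
Cut the linking at $X^q$ and apply Lemma 2 to each half. Both factors in the term $S'=S$ are nonzero polynomials, and hence so is their product.

Now substitute $(DA_1,DB_1)$ for $(A_1,B_1)$, where $D=\operatorname{diag}(\delta_1,\dots,\delta_n)$ contains new indeterminates. This preserves the pattern and replaces $(P,G)$ by $(DP,DG)$. The term of (4) indexed by $S'$ is multiplied by
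$$\prod_{i\in T}\delta_i\prod_{i\in S'}\delta_i .$$
These monomials are distinct for distinct $S'$, so the term $S'=S$ cannot cancel. Thus $\det H(T,:)$ is a nonzero polynomial.

Finally, let $C$ have ones on the last edges of the linking and zeros elsewhere. Then $CH$ has generic rank $|T|=\sigma_{2q}$. $\square$

Separating Cauchy–Binet terms by a diagonal matrix is the standard device of linear matroid intersection (Murota, 2000). It applies here, although the two factors share their parameters, because the diagonal matrix can be absorbed into the pattern.

By Lemma 1, for a generic realization $A_r$ induces a nilpotent map on the quotient of the reduced state space by $\mathcal R(A_r,B_r)$. Let $\mu_1\ge\mu_2\ge\cdots$ be the sizes of its Jordan blocks. They are generically constant, since the $k$th power of this map has rank $\operatorname{rank}[Q(A_r,B_r),A_r^k]-\operatorname{rank}Q(A_r,B_r)$. Define
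$$\kappa=\sum_i(\mu_i-2)_+,$$
and let $\sigma$ denote the number $\sigma_2$ of the reduced triple.

**Theorem 1.** *Every structured triple satisfies*
$$\sigma-\kappa\ \le\ \rho\ \le\ \ell\ \le\ \sigma. \tag{5}$$
*Moreover,*
$$\kappa=\operatorname{grank}[\bar B_r,\bar A_r\bar B_r,\bar A_r^2]-\operatorname{grank}Q(\bar A,\bar B)\ \le\ \sum_i(\lambda_i-2)_+ . \tag{6}$$
*Both $\sigma$ and $\kappa$ can be computed deterministically in $O((n+m+p)^3)$ time.*

**Proof:** Take a generic realization. Put $\mathcal R=\mathcal R(A_r,B_r)$ and $\mathcal R_2=\operatorname{im}[B_r,A_rB_r,A_r^2]$. Since $\operatorname{im}A_r^kB_r\subseteq\operatorname{im}A_r^2$ for $k\ge2$, we have
$$\mathcal R_2=\mathcal R+\operatorname{im}A_r^2.$$
Thus $\dim\mathcal R_2-\dim\mathcal R$ is the rank of the square of the induced nilpotent map, which is $\kappa$. This proves the equality in (6). It also gives $\dim C_r\mathcal R_2\le\dim C_r\mathcal R+\kappa$. By Proposition 1 this reads $\sigma\le\rho+\kappa$. Together with (1) for the reduced triple, it proves (5).

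Let $V_0$ be the generalized null space of $A$ and $V_r$ the reduced state space. As the map induced on $V_r/\mathcal R$ is nilpotent, $V_r/\mathcal R$ is a quotient of the invariant subspace $V_0\cap V_r$. The rank of $A^2$ cannot increase on passing to an invariant subspace or to a quotient. On $V_0$ this rank is $\sum_i(\lambda_i-2)_+$, which proves the inequality in (6).

By Proposition 1, $\sigma$ and the first rank in (6) are maximum linking sizes in graphs with $O(n+m+p)$ vertices. Each is found by one maximum flow. The second rank in (6) is the maximum number of input-reachable states covered by disjoint cycles and paths starting in $U$ (Hosoe, 1980). It is found by weighted bipartite matching (Murota and Poljak, 1990). All these computations take at most cubic time. $\square$

**Corollary 1.** *Suppose $\kappa=0$. Then $\rho=\ell=\sigma$ for every $\bar C$, the triple is SOC if and only if $\sigma=p$, and $\mathcal M(\bar A,\bar B)$ is a gammoid. The hypothesis holds for every $\bar B$ if $\lambda_1\le2$, or equivalently if $\operatorname{grank}\bar A^2=v(\bar A)$.*

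**Proof:** Apply (5), (6) and (2). For the gammoid, use the graph $\mathcal D_2$ of the reduced triple, identify each reachable state with its copy in $X^0$, and add the other states as isolated vertices. $\square$

**Remark 1.** Theorem 3 of Zhang et al. (2024) assumes $\operatorname{grank}[\bar A_r,\bar B_r]=\operatorname{grank}Q(\bar A,\bar B)$, which says that all $\mu_i\le1$. The idea of replacing $\mathcal R$ by the image of a short matrix is theirs. Corollary 1 extends it to all $\mu_i\le2$.

**Example 1.** Take the edges $u\to x_1\to x_2$ and $u\to x_3\to x_4$, with targets $\{x_2,x_4\}$. The type is $(2,2)$. The one-step test would give the wrong answer, since $\sigma_1=2$. In $\mathcal D_2$, every source-to-target path starts at $u^2$, so $\rho=\sigma=1$.

The class $\lambda_1\le2$ contains every cascade of two generically diagonalizable networks, with arbitrary edges from the first to the second. Indeed, a block-triangular matrix is annihilated by the product of the minimal polynomials of its diagonal blocks. The class is also typical in a range of densities where diagonalizability fails.

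**Proposition 2.** *Fix $1/2<c<1$. Let each of the $n^2$ entries of $\bar A$ be a free parameter independently with probability $c\log n/n$. Then $\lambda_1=2$ with probability tending to one.*

The proof is in the Appendix.

## 5 Jordan blocks of size three or more

### 5.1 Networks with one block at zero

We construct networks whose target matroids encode linear equations in the ring $\Lambda_d=\mathbb R[s]/(s^d)$.

Fix integers $d,g\ge1$ and a set
$$E\subseteq[g]\times\{0,\dots,g\}\times\{0,\dots,d-1\}.$$
We require that every $(i,j,k)\in E$ has $k\ge1$ or $j<i$, and that $E$ contains a triple of the form $(i,0,0)$. The single-input network $\mathcal N(d,g,E)$ consists of

- a path $x_{0,0}\to x_{0,1}\to\dots\to x_{0,d-1}$;
- for each $i\in[g]$, a cycle $x_{i,0}\to x_{i,1}\to\dots\to x_{i,d}\to x_{i,0}$ and an edge $u\to x_{i,d}$;
- for each $(i,j,k)\in E$, an edge $x_{i,d}\to x_{j,k}$.

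Given real numbers $\theta=(\theta_{ijk})_{(i,j,k)\in E}$, define $f_0,\dots,f_g\in\Lambda_d$ by
$$f_0=1,\qquad f_i=\sum_{j,k:\ (i,j,k)\in E}\theta_{ijk}\,s^kf_j\quad(i\in[g]). \tag{7}$$
Modulo $s$, this system is triangular with unit diagonal. It therefore has a unique solution, which is polynomial in $\theta$.

**Lemma 4.** *The network $\mathcal N(d,g,E)$ has type $(d)$, and all its states are input-reachable. A target set $T$ is controllable if and only if, for generic $\theta$,*
$$\{s^kf_j:\ x_{j,k}\notin T\}\quad\text{spans }\Lambda_d\text{ over }\mathbb R.$$
*Equivalently, the vectors $s^kf_j$ represent the dual of the target matroid.*

**Proof:** The input reaches every cycle, and a triple $(i,0,0)\in E$ connects it to the path. No edge leaves the path, so $A$ is block triangular. The block of the path is generically one nilpotent Jordan block of size $d$. The other states are covered by disjoint cycles, so their block is generically nonsingular. Hence the type is $(d)$.

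Take a generic realization. A diagonal change of coordinates does not affect the independence of rows of $Q(A,B)$. Use one that fixes each $x_{j,0}$ and gives weight one to every edge $x_{j,k}\to x_{j,k+1}$. Let $c_i\neq0$ be the new weight of $x_{i,d}\to x_{i,0}$ and $w_{ijk}$ that of $x_{i,d}\to x_{j,k}$. Set $\theta_{ijk}=-w_{ijk}/c_i$. Each $\theta_{ijk}$ is the original weight of its edge times a nonzero factor that depends only on the weights of the path and the cycles. Thus $\theta$ is generic.

Let $\xi$ be the row vector over $\Lambda_d$ whose entry at $x_{j,k}$ is $s^kf_j$. We claim that
$$\xi A=s\xi,\qquad \xi B=0. \tag{8}$$
The entry of $\xi A$ at a state is the weighted sum of the entries of $\xi$ at its out-neighbors. There are three cases.

- At $x_{0,d-1}$ the sum is empty, and $s\cdot s^{d-1}=0$.
- At $x_{i,d}$ the sum is $c_if_i+\sum_{j,k}w_{ijk}s^kf_j$. This vanishes by (7), and so does $s\cdot s^df_i$.
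- At every other state $x_{j,k}$ the sum is $s^{k+1}f_j$.

Also $\xi B=0$, because the input enters only the states $x_{i,d}$, where $\xi$ vanishes. This proves (8).

Let $\varphi:\Lambda_d\to\mathbb R$ be a linear functional, applied to $\xi$ entrywise. By (8), $\varphi(\xi)$ lies in the left kernel of $Q(A,B)$. The map $\varphi\mapsto\varphi(\xi)$ is injective, since $\xi$ has the entries $1,s,\dots,s^{d-1}$. By Lemma 1 the left kernel has dimension at most the algebraic multiplicity of zero, which is $d$. It therefore consists exactly of the vectors $\varphi(\xi)$.

The rows indexed by $T$ are dependent if and only if some nonzero $\varphi(\xi)$ vanishes outside $T$. This happens if and only if the entries of $\xi$ outside $T$ fail to span $\Lambda_d$. $\square$

### 5.2 Jordan types that admit a linking criterion

**Theorem 2.** *For any finite nonincreasing list $\lambda$ of positive integers, the following are equivalent.*

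*(a) $\lambda_1\le2$.*

*(b) $\rho=\ell$ for every structured triple with $\lambda(\bar A)=\lambda$.*

*(c) $\mathcal M(\bar A,\bar B)$ is a gammoid for every structured pair with $\lambda(\bar A)=\lambda$.*

*If $\lambda_1\ge3$, then (b) and (c) already fail for a single-input network whose states are all input-reachable.*

**Proof:** (a)$\Rightarrow$(b): This is Corollary 1.

(b)$\Rightarrow$(c): There are finitely many target sets, so one depth $h$ attains $\ell$ for all of them. By (b), a set $T$ is controllable exactly when $\mathcal D_h$ has a linking of size $|T|$ from the input vertices to the copy of $T$ in $X^0$.

(c)$\Rightarrow$(a): Suppose $d=\lambda_1\ge3$, and take $\mathcal N(d,2,E)$ with
$$E=\{(1,0,0),\ (2,0,0),\ (1,2,1),\ (2,1,1)\}.$$
Equations (7) read $f_1=\alpha+asf_2$ and $f_2=\beta+bsf_1$, with $\alpha,\beta,a,b$ generic. In the dual of the target matroid, contract the elements $x_{0,3},\dots,x_{0,d-1}$. By Lemma 4, this amounts to working modulo $s^3$. In the basis $1,s,s^2$, the six elements $1,\ s,\ f_1,\ f_2,\ sf_1,\ sf_2$ are the columns of
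$$\begin{bmatrix}1&0&\alpha&\beta&0&0\\ 0&1&a\beta&b\alpha&\alpha&\beta\\ 0&0&ab\alpha&ab\beta&a\beta&b\alpha\end{bmatrix}.$$
Since $\alpha\beta ab\ne0$ and $a\beta^2\ne b\alpha^2$, these are six distinct points spanning the projective plane. The four triples
$$\{1,f_1,sf_2\},\quad\{1,f_2,sf_1\},\quad\{s,sf_1,sf_2\},\quad\{s,f_1,f_2\}$$
are collinear. The first two are collinear by (7), and the third lies in the span of $s$ and $s^2$. For the fourth,
$$\beta f_1-\alpha f_2\equiv(a\beta^2-b\alpha^2)\,s\pmod{s^3}.$$

Any two of the triples share one point, and each point lies in two triples. If one of the four lines contained a fourth point, it would contain two points of each triple through that point, and hence all six points. This is impossible, so the six points form $M(K_4)$. The target matroid is therefore not a gammoid.

To obtain the type $\lambda$, add disjoint paths with $\lambda_2,\lambda_3,\dots$ states, and join $u$ to the first state of each. These paths do not affect the old states. The old target matroid is thus a restriction of the new one, which is not a gammoid either. Since the proof of (b)$\Rightarrow$(c) applies to each pair separately, (b) fails for the same network. $\square$

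The failure of (c) is stronger than a counterexample to the linking bound. It shows that no other auxiliary graph, of any size, describes the controllable target sets as the linkable sets.

**Example 2.** For $d=3$, the network in the proof has eleven states and type $(3)$. Take
$$T=\{x_{0,0},x_{0,2},x_{1,1},x_{1,2},x_{2,1},x_{2,2}\}.$$
The other five states carry the vectors $s,f_1,f_2,0,0$, which span a plane in $\Lambda_3$. Hence $\rho=5$. The linking constructed in the proof of Theorem 4, with $q=1$, gives $\ell=6$.

**Corollary 2.** *For every $k\ge1$, there is a structured triple with*
$$\ell-\rho=\kappa=\sum_i(\lambda_i-2)_+=k.$$

**Proof:** By Theorem 2, some triple of type $(3)$ has $\ell-\rho\ge1$. The disjoint union of $k$ copies, each with its own inputs and outputs, has $\ell-\rho\ge k$ and $\sum_i(\lambda_i-2)_+=k$. Theorem 1 forces equality throughout. $\square$

### 5.3 Reduction of general SOC to one block

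**Theorem 3.** *Given any structured triple with $m\ge1$ and $1\le p\le n$, one can construct in polynomial time a single-input network with $O(m^2n^2)$ states and a target set $T$ such that:*

*(i) the triple is SOC if and only if $T$ is controllable;*

*(ii) all states are input-reachable, and generically there is exactly one Jordan block at zero;*

*(iii) adding one edge makes the network generically diagonalizable.*

**Proof:** Put $d=mn+1$ and $g=n+d$. Let $E$ consist of the triples

- $(i,j,1)$ for $\bar A_{ij}\ne0$;
- $(i,0,(j-1)n)$ for $\bar B_{ij}\ne0$;
- $(n+i,j,0)$ for $\bar C_{ij}\ne0$;
- $(n+i,0,k)$ for $p<i\le d$ and $0\le k<d$.

Since $p<d$, this set meets the requirements of Section 5.1. The network $\mathcal N(d,g,E)$ has $d+g(d+1)$ states, and (ii) follows from Lemma 4. After the edge $x_{0,d-1}\to x_{0,0}$ is added, disjoint cycles cover all states. The state matrix is then generically nonsingular, and (iii) follows from Lemma 1.

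Let $T$ consist of all states except $x_{n+1,0},\dots,x_{n+d,0}$. By Lemma 4, $T$ is controllable if and only if $f_{n+1},\dots,f_{n+d}$ generically form a basis of $\Lambda_d$. The last $d-p$ of these elements have arbitrary coefficients, which occur nowhere else. So $T$ is controllable if and only if $f_{n+1},\dots,f_{n+p}$ are generically independent.

The first three groups of parameters $\theta$ form a realization $(A,B,C)$ of the given triple. With $\omega=(1,s^n,\dots,s^{(m-1)n})^{\mathsf T}$, equations (7) give
$$(f_{n+1},\dots,f_{n+p})^{\mathsf T}=C(I-sA)^{-1}B\omega .$$
The element $\det(I-sA)$ is a unit of $\Lambda_d$. Hence a real row vector $z$ annihilates this column if and only if
$$zC\operatorname{adj}(I-sA)B\,\omega\equiv0\pmod{s^d}. \tag{9}$$

Each of the $m$ entries of $zC\operatorname{adj}(I-sA)B$ is a polynomial of degree less than $n$. Multiplication by $\omega$ places them in disjoint ranges of degrees, all below $d$. Thus (9) holds exactly when all $m$ polynomials vanish. This is equivalent to $zCA^kB=0$ for all $k\ge0$. The $p$ elements are therefore independent if and only if $CQ(A,B)$ has full row rank, which proves (i). $\square$

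The excluded cases $m=0$, $p=0$ and $p>n$ are trivial. Consequently, a deterministic polynomial-time test for the networks in Theorem 3 would give one for all structured systems.

## 6 Periodic weights

Consider the discrete-time system
$$x(t+1)=A(t)x(t)+B(t)u(t),\qquad y(0)=Cx(0),$$
started from rest at an arbitrarily early time. Each $(A(t),B(t))$ is a realization of $(\bar A,\bar B)$. If the weights vary freely in time, Lemma 2 shows that the reachable outputs have generic dimension $\ell$; see also Poljak (1992). We now determine how short a period is guaranteed to achieve the same dimension.

Suppose the weights have period $q$. Put $(A_k,B_k)=(A(-k),B(-k))$ and define $P,G$ by (3). The states reachable at time zero form $\mathcal R(P,G)$. Let
$$\rho_q=\operatorname{grank}CQ(P,G).$$
Then $\rho_1=\rho$, and $\rho_q\le\ell$ by Lemma 2.

**Theorem 4.** *Let $q\ge1$, and let $\lambda$ be a finite nonincreasing list of positive integers. Then $\rho_q=\ell$ holds for every structured triple with $\lambda(\bar A)=\lambda$ if and only if $\lambda_1\le2q$.*

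**Proof:** *Sufficiency.* Passing to the reduced triple changes neither $\rho_q$ nor $\ell$, and does not increase $\lambda_1$. So assume that all states are input-reachable, and write $v=v(\bar A)$. Lemmas 2 and 3, together with (2), show that every periodic realization satisfies
$$\operatorname{rank}P^2\le\operatorname{grank}\bar A^{2q}=v. \tag{10}$$

Start from a constant generic realization $(A,B)$. There $P=A^q$ has $v$ nonzero eigenvalues, counted with multiplicity. They are controllable for $(P,G)$, because Lemma 1 gives
$$\operatorname{im}P^n\subseteq\operatorname{im}A^n\subseteq\mathcal R(A,B)=\mathcal R(P,G).$$
Eigenvalues vary continuously, and the condition $\operatorname{rank}[P-\zeta I,\ G]=n$ is open. These $v$ eigenvalues therefore remain nonzero and controllable for all nearby $q$-periodic realizations.

By (10), no further nonzero eigenvalue appears, and $\operatorname{im}P^2$ is the sum of the generalized eigenspaces of these $v$ eigenvalues. Thus $\operatorname{im}P^2\subseteq\mathcal R(P,G)$, and
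$$\mathcal R(P,G)=\operatorname{im}[G,\ PG,\ P^2]$$
on a nonempty open set of periodic realizations. Proposition 1 and (1) now give $\rho_q=\sigma_{2q}\ge\ell$.

*Necessity.* Suppose $d=\lambda_1\ge2q+1$. Take $\mathcal N(d,2,E)$ with
$$E=\{(1,0,0),\ (2,0,0),\ (1,2,q),\ (2,1,q)\},$$
and add paths for the other blocks as in Theorem 2. Choose the six targets
$$x_{0,0},\quad x_{0,2q},\quad x_{1,q},\quad x_{1,2q},\quad x_{2,q},\quad x_{2,2q}.$$

Consider a periodic realization with nonzero weights. Let $\alpha_k$ and $\beta_k$ be the values of $x_{1,d}$ and $x_{2,d}$ at time $-kq-1$. Tracing edges backwards and using periodicity, we find nonzero constants $c_1,\dots,c_6$, independent of $k$, such that
$$\begin{aligned}x_{0,0}(-kq)&=c_1\alpha_k+c_2\beta_k,\\ x_{1,q}(-kq)&=c_3\alpha_{k+1}+c_4\beta_k,\\ x_{2,q}(-kq)&=c_5\beta_{k+1}+c_6\alpha_k .\end{aligned}$$
Since $2q<d$, the value $x_{0,2q}(0)$ is a nonzero multiple of $x_{0,0}(-2q)$. Likewise $x_{i,2q}(0)$ is a nonzero multiple of $x_{i,q}(-q)$ for $i=1,2$. Up to nonzero factors, the six target values at time zero are therefore, in order,
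$$\begin{gathered}c_1\alpha_0+c_2\beta_0,\qquad c_1\alpha_2+c_2\beta_2,\qquad c_3\alpha_1+c_4\beta_0,\\ c_3\alpha_2+c_4\beta_1,\qquad c_5\beta_1+c_6\alpha_0,\qquad c_5\beta_2+c_6\alpha_1 .\end{gathered}$$
If the last four vanish, then $(\alpha_0,\beta_0)=\gamma(\alpha_2,\beta_2)$ with $\gamma=c_3c_5/(c_4c_6)$. The first value is then $\gamma$ times the second. Hence $\rho_q\le5$.

It remains to find a linking of size six. In the six expressions, select the terms containing $\alpha_0,\beta_2,\beta_0,\alpha_2,\beta_1,\alpha_1$, respectively. They correspond to six paths in the dynamic graph, starting at the distinct vertices $x_{1,d}^{kq+1}$ and $x_{2,d}^{kq+1}$, $k=0,1,2$. After its initial vertex, the path to a target $x_{j,i}^0$ uses only vertices of the form $x_{j,i-t}^t$. The paths are therefore disjoint.

Extend the path from $x_{1,d}^{kq+1}$ backwards to $u^{kq+2}$. Extend the path from $x_{2,d}^{kq+1}$ backwards once around its cycle to $x_{2,d}^{kq+d+2}$, and then to $u^{kq+d+3}$. On the latter extension, every state vertex $x_{2,i}^t$ satisfies
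$$i+t\in\{kq+d+1,\ kq+2d+2\}.$$
As $d>2q$, these six values are distinct and larger than $2q$, so no collision occurs. The six input vertices are distinct for the same reason. Hence $\ell=6>\rho_q$. $\square$

## 7 Conclusions

Linkings decide SOC throughout a generic Jordan type exactly when all its blocks have size at most two. Beyond this threshold, the total excess of the block sizes bounds the error of the test. Half the largest block size, rounded up, is the shortest period of the weights that is guaranteed to remove the error in discrete time. Bounding the number of nontrivial blocks does not simplify verification, since one block of unbounded size encodes the general problem.

Theorem 2 rules out linking criteria for blocks of size three, but it does not rule out algorithms of other kinds. Whether SOC has a deterministic polynomial-time test when $\lambda_1\le3$, or when $\lambda_1$ is bounded by any larger constant, is not settled here.

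## Appendix

**Proof of Proposition 2:** We use the following theorem of Frieze and Pittel (2004). Choose uniformly a bipartite graph with $N+N$ vertices, $M=O(N\log N)$ edges and no isolated vertex. If $M/N-\frac12\log N-\log\log N\to\infty$, then it has a perfect matching with probability tending to one.

Put $\pi=c\log n/n$. Let $Z_1$ index the zero rows of $\bar A$, let $Z_2$ index its zero columns, and let $W=[n]\setminus(Z_1\cup Z_2)$. Each $|Z_i|$ is binomial with mean $(1+o(1))n^{1-c}$. The expected size of $Z_1\cap Z_2$ is $O(n^{1-2c})$, and the expected number of edges meeting $Z_1\cup Z_2$ is $O(n^{1-c}\log n)$. So with high probability $Z_1$ and $Z_2$ are nonempty and disjoint, $|W|=n-o(n)$, and all but $o(n)$ of the $(c+o(1))n\log n$ edges lie inside $W$.

The expected number of vertices outside $Z_1$ whose in-neighbors all lie in $Z_1$ is
$$n\sum_{k\ge1}\binom{n-1}{k}\pi^k(1-\pi)^{n-k}(1-\pi)^{kn}=O(n^{1-2c}\log n)=o(1).$$
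An in-neighbor never lies in $Z_2$. Thus, with high probability, every vertex outside $Z_1$ has an in-neighbor in $W$. By symmetry, every vertex outside $Z_2$ has an out-neighbor in $W$. With $i_1=\min Z_1$ and $i_2=\min Z_2$, it follows that neither of the square patterns
$$\bar A(W,W),\qquad \bar A(W\cup\{i_2\},\,W\cup\{i_1\})$$
has a zero row or column.

Replace either pattern by another one with the same number of free entries and no zero row or column. This changes neither $Z_1$, nor $Z_2$, nor the probability of $\bar A$. Hence, conditional on these sets, on its number of free entries and on having no zero row or column, each pattern is uniformly distributed. Since $c>1/2$, the quoted theorem shows that both have full generic rank with high probability.

In the order $Z_1,W,Z_2$, a generic realization is then block triangular. Its diagonal blocks are zero, nonsingular and zero. Hence $\lambda_1\le2$ and $v(\bar A)=|W|$. The second pattern gives $\operatorname{grank}\bar A>|W|$, so $\lambda_1\ge2$ by (2). $\square$
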